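# Conic Functions of Arbitrary Degree: The Cost of Finite Termination and a Doubly Logarithmic Adaptive Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic function is a convex quadratic composed with a collinear scaling. It can be minimized exactly with $O(n)$ evaluations, whatever its conditioning. We determine what remains of this property when the quadratic is replaced by an unknown convex polynomial of degree at most $d$.

First, we prove that finite termination of a deterministic method is as hard as interpolation. For strongly convex polynomials of even degree $d\ge4$, the optimal number of function and gradient evaluations is exactly $\lceil\binom{n+d}{d}/(n+1)\rceil$, with three exceptions.

Second, we give a nonmonotone adaptive method that reduces an initial optimality gap $G$ to $\varepsilon$ with $(nd)^{O(1)}\log\log(4+G/\varepsilon)$ evaluations and operations, in exact real arithmetic with root extraction. It needs a compact level set, the degree bound, and a ball about the starting point inside the domain. The bound has no other dependence on the coefficients, and the Hessian may be singular at the minimizer. No smaller power of the double logarithm is possible for deterministic methods that are polynomial in $n$ and $d$.

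## 1. Introduction

We study the problem

$$\min_x f(x),\tag{1}$$

where $f$ is a smooth function of $n$ variables, known only through evaluations. One *evaluation* returns $f(x)$ and $\nabla f(x)$.

Quadratic models predict the minimizer poorly when $f$ is far from quadratic. For this reason Davidon [1] introduced the conic model

$$f(x_0+u)\approx f(x_0)+\frac{\nabla f(x_0)^Tu}{1-a^Tu}+\frac12\frac{u^TBu}{(1-a^Tu)^2},\tag{2}$$

where $a$ is the horizontal vector. Sorensen [2] proved superlinear convergence of a method based on (2), and Di and Sun [3] used the model in a trust region method. Cui [4] combined it with a nonmonotone test and an adaptive radius, in order to treat strongly nonquadratic objectives. The rate proved in [4] is local. It assumes a positive definite Hessian at the limit and a condition of Dennis–Moré type.

The main global argument for nonquadratic models is finite termination. Conic functions can be minimized exactly with $O(n)$ evaluations [1, 5]. Termination results are also known for extended conic functions [6] and homogeneous functions [7]. To see how much nonquadratic behavior such a guarantee can tolerate, we call $f$ a *conic function of degree $d$* if

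$$f(x)=p\left(\frac{x-x_0}{1-a^T(x-x_0)}\right)\quad\text{on }\ \Omega=\{x:1-a^T(x-x_0)>0\},\tag{3}$$

where $p$ is a convex polynomial of degree at most $d$. Both $p$ and $a$ are unknown. The case $d=2$ is Davidon's, and $a=0$ gives all convex polynomials. Since $p$ has $\binom{n+d}{d}$ coefficients, interpolating it is exponentially expensive when $n$ and $d$ both grow.

Lower bounds for solving linear equations from linear information are classical [8, 9]. For convex polynomials, the ellipsoid method [10] converges linearly. Slot, Steurer, and Wiedmer [11] recently proved that it runs in time polynomial in the encoding length and $\log(1/\varepsilon)$, even with linear constraints. The iteration bounds of specialized methods for $\ell_p$ regression [12] and for certain quartics [13] also grow at least like $\log(1/\varepsilon)$. Doubly logarithmic bounds are known for zeros of univariate polynomials [14], for quadratics on a ball [15], and, at a cost exponential in $n$, for general real algebraic problems [16]. We know of no earlier bound for convex polynomials that is doubly logarithmic in $1/\varepsilon$ and polynomial in both $n$ and $d$.

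We prove three results.

1. *Finite termination requires interpolation.* Take a finite-dimensional space of analytic functions containing the affine functions, and an open subset consisting of convex functions with nondegenerate minimizers. A deterministic method that finds exact minimizers from adaptive linear measurements must, in the worst case, determine the function up to a constant (Theorem 14). For even $d$, this gives the exact cost of finite termination on strongly convex polynomials, and the cost on conic functions of degree $d$ to within $2d+1$ evaluations (Theorem 15).

2. *High accuracy does not require interpolation.* Suppose that the initial level set of (3) is compact, and that $d$ and a ball about $x_0$ in $\Omega$ are known. With $G=f(x_0)-\min f$, accuracy $\varepsilon$ is reached with
$$(nd)^{O(1)}\log\log(4+G/\varepsilon)\tag{4}$$
evaluations and exact real operations, including root extractions (Theorem 13).

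3. *The double logarithm is needed.* For deterministic methods, it cannot be replaced in (4) by any smaller power of itself (Theorem 17).

Several ingredients have precedents. The horizon of an ordinary conic function is recovered from collinear data in [1, 5]. The estimates in Lemmas 7 and 8 are versions of those of Bruna, Nagel, and Wainger [17]. Schulz [18] showed that a convex function of finite type has a weighted homogeneous principal part at a point. We need a quantitative counterpart that holds away from polynomially many critical levels. Jumping between critical scales is an idea of Vavasis and Ye [19]. Locating a cluster of zeros through a higher derivative appears in [14], and our update of the step parameter resembles that of Abbott [20]. The count in Theorem 15 uses the Alexander–Hirschowitz theorem [21].

Section 2 describes the method, and Section 3 proves (4). Section 4 treats finite termination, and Section 5 gives the lower bound for approximate minimization. Section 6 concludes. Logarithms have base 2, and $\|\cdot\|$ is the Euclidean or spectral norm.

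## 2. Algorithm Description

The method first recovers $a$, as shown in Lemma 6. After that it can evaluate $p$ and $\nabla p$ at any point $y$, and it minimizes $p$. Write

$$p(y+ru)=\sum_{k=0}^d c_k(y;u)r^k,\qquad D_y(u)=p(y+u)-p(y)-\nabla p(y)^Tu.\tag{5}$$

All $c_k(y;u)$ and $\nabla_yc_k(y;u)$ are obtained from $d+1$ evaluations of $p$ on a line. For a real number $s$, called the *level*, define

$$N_{y,s}(u)=\max_{2\le k\le d}\bigl(2^{-s}|c_k(y;u)|\bigr)^{1/k}.\tag{6}$$

Note that $N_{y,s}(ru)=|r|N_{y,s}(u)$.

A *sweep* of linearly independent vectors $u_1,\dots,u_n$ is the following conjugation process. For $i=1,\dots,n$, compute a vector $\ell_i$ from the current $u_i$ and set

$$u_j:=u_j-\frac{\ell_i^Tu_j}{\ell_i^Tu_i}\,u_i\qquad(j>i).\tag{7}$$

At the end, $\ell_i^Tu_j=0$ for $j>i$.

**The acceptance test.** Sweep the coordinate vectors. At stage $i$, first rescale $u_i$ so that $N_{y,s}(u_i)=1$, and then take $\ell_i=2^{-s}(\nabla p(y+u_i)-\nabla p(y))$. Let $U(y,s)$ be the matrix whose columns are the final vectors. We call the pair $(y,s)$ *certified* if

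$$\|U(y,s)^T\nabla p(y)\|\le K_12^s.\tag{8}$$

**The trial point.** Given $y$, $s$, and $T>0$, put $U=U(y,s)$ and $U^+=U(y,s+T)$. The QR factorization with column pivoting [22] gives

$$U^{-1}U^+\Pi=Q\Sigma R,\qquad V:=UQ.\tag{9}$$

Here $\Pi$ is a permutation, $Q$ is orthogonal, $\Sigma=\operatorname{diag}(\sigma_i)$ with $\sigma_1\ge\dots\ge\sigma_n>0$, and $R$ is unit upper triangular with entries of modulus at most 1.

Let $m_i$ be an integer $m\in\{2,\dots,d\}$ that minimizes $\max\{\sigma_i2^{-T/m},\sigma_i^{-1}2^{T/m}\}$. Sweep the columns $v_i$ of $V$ with $\ell_i=\nabla_yc_{m_i-1}(y;v_i)$. The trial point $y^+$ solves the linear system

$$c_{m_i-1}(y;v_i)+\ell_i^T(y^+-y)=0,\qquad i=1,\dots,n.\tag{10}$$

If a pivot $\ell_i^Tv_i$ vanishes, set $y^+=y$.

The parameters $\log K_1$, $\log K_2$, $M$, and $T_0$ are powers of $nd$ with absolute exponents. They are fixed in Section 3.

**Algorithm 1** (adaptive method for conic functions of degree $d$).

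*Step 0.* Recover $a$. Define $s_*$ by $2^{s_*}=\varepsilon/K_2$. Find the first integer $j\ge0$ such that $(0,s_*+2^j)$ is certified. Set $y=0$, $s=s_*+2^j$, and $T=T_0$.

*Step 1.* If $s>s_*$, go to Step 2. Otherwise replace $y$ by $0$ if $p(y)>p(0)$, return $x_0+y/(1+a^Ty)$, and stop.

*Step 2.* Compute the trial point $y^+$.

*Step 3.* If $(y^+,s-T/d^2)$ is certified, accept it as the new pair $(y,s)$, double $T$, and go to Step 1.

*Step 4.* If $T>T_0$, halve $T$ and go to Step 1.

*Step 5.* Put $U=U(y,s)$. Apply $M$ steps of the ellipsoid method to $z\mapsto p(y+Uz)$ on the ball $\|z\|\le K_2$. Replace $y$ by the best point $y+Uz$ found, replace $s$ by $s-1$, and go to Step 1.

*Remark 2.* The parameter $T$ plays the role of a trust region radius. It is the range of levels over which $p$ is trusted to be weighted homogeneous. The reference level $s$ decreases, but the values $p(y)$ need not.

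*Remark 3.* For $d=2$, the last sweep produces conjugate directions and (10) gives the exact minimizer. In general, if $r\mapsto p(y+rv)$ has degree $m$, then $c_{m-1}(y;v)=0$ says that the mean of its complex zeros is $0$.

*Remark 4.* An *operation* is a real arithmetic operation, a comparison, or the extraction of a $k$th root with $k\le d$. The algorithm stores $2^s$ and $2^T$, so it needs no logarithms or exponentials.

## 3. Convergence Analysis

**Assumption 5.** (i) The function $f$ has the form (3), and $d\ge2$ is known. (ii) The level set $L(x_0)=\{x\in\Omega:f(x)\le f(x_0)\}$ is compact. (iii) A radius $\Delta_0>0$ with $\|a\|\Delta_0<1$ is known.

The collinear scaling maps $\Omega$ onto the half-space $1+a^Ty>0$, with inverse $x=x_0+y/(1+a^Ty)$. The image of $L(x_0)$ is compact and relatively open in the convex set $\{p\le p(0)\}$, so it equals that set. Hence $p$ is coercive, is not affine on any line, and has a unique minimizer $y^*$, with $p(y^*)=\min f$. In particular, $N_{y,s}(u)>0$ for $u\ne0$. We write

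$$\gamma(y)=p(y)-p(y^*),\qquad N_s=N_{y^*,s}.$$

Assumption 5 is in force throughout this section.

**Lemma 6.** *The vector $a$ can be computed from $2d+1$ evaluations of $f$. After that, $p(y)$ and $\nabla p(y)$ can be computed for any $y$ from $d+1$ evaluations of $f$. All evaluation points lie within distance $\Delta_0$ of $x_0$, and each computation takes $(nd)^{O(1)}$ operations.*

*Proof.* Fix $u$ with $\|u\|=\Delta_0$. Put $\alpha=a^Tu$ and $q(\rho)=p(\rho u)$, and let $q_m\rho^m$ be the leading term of $q$, so that $m\ge2$. Then $\varphi(r)=f(x_0+ru)=q(r/(1-\alpha r))$. In lowest terms, $\varphi=P/Q$ with $Q=(1-\alpha r)^m$ and $\deg P\le d$.

Evaluate $f$ for $2d+1$ distinct values $r_i\in[0,1]$. For $j=0,1,\dots$, consider the linear system

$$\tilde P(r_i)=\varphi(r_i)\tilde Q(r_i),\qquad \deg\tilde P\le d,\quad\deg\tilde Q\le j,\quad\tilde Q(0)=1.$$

For $j\le d$, every solution satisfies $\tilde PQ=P\tilde Q$, so $Q$ divides $\tilde Q$. The first solvable system therefore gives $Q$, and hence $\alpha$, $q$, and $m$.

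With $\rho=r/(1-\alpha r)$, the chain rule gives

$$(1-\alpha r)\nabla f(x_0+ru)=\nabla p(\rho u)+\rho q'(\rho)\,a.\tag{11}$$

The right side is a polynomial in $\rho$ of degree at most $d$, so it is known by interpolation. For every $v$ and $t>0$, convexity gives

$$t\,\nabla p(\rho u)^Tv\le p(tv)-q(\rho)+\rho q'(\rho).$$

Divide by $t\rho^m$, let $\rho\to\infty$, and then let $t\to\infty$. Since $v$ is arbitrary, $\nabla p(\rho u)=o(\rho^m)$. Thus the coefficient of $\rho^m$ in (11) is $mq_ma$, which determines $a$.

A point of norm at most $\Delta_0/2$ in the scaled variable corresponds to a point within distance $\Delta_0$ of $x_0$. Hence $p(\theta y)$ and $\nabla p(\theta y)$ are available for small $\theta$. Interpolation in $\theta$ gives their values at $\theta=1$. ∎

We write $A\lesssim B$ if $A\le2^{(nd)^c}B$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Sums and products of polynomially many such factors are again of this form. We use two elementary facts.

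**(F1)** For a polynomial of degree at most $d$ in at most $n$ variables, the largest modulus of a coefficient is $\asymp$ the maximum modulus on the unit ball. In one variable the ball may be replaced by $[0,1]$. This follows from Lagrange interpolation on a product grid.

**(F2)** A matrix of order at most $n$ with norm $\lesssim1$ and $|\det|\gtrsim1$ has an inverse of norm $\lesssim1$. This follows from Cramer's rule.

The polynomial $r\mapsto D_y(ru)$ is nonnegative and nondecreasing on $[0,1]$. By (F1), with $N=N_{y,s}(u)$,

$$\min\{N^2,N^d\}\lesssim2^{-s}D_y(u)\le d\max\{N^2,N^d\}.\tag{12}$$

We call $U$ a *frame at $(y,s)$* if $N_{y,s}(Uz)\asymp\|z\|$ for all $z$. A *frame at level $s$* is a frame at $(y^*,s)$. By (12) and (F1), if $U$ is a frame at $(y,s)$, then the coefficients of $z\mapsto2^{-s}D_y(Uz)$ are $\lesssim1$ in modulus.

In (9) we have $V=UQ$ and $V\Sigma=U^+\Pi R^{-1}$, with $\|R^{\pm1}\|\lesssim1$. Hence, if $U$ and $U^+$ are frames at two levels, then $V$ and $V\Sigma$ are frames at the same two levels.

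**Lemma 7.** *The matrix $U(y,s)$ is well defined and is a frame at $(y,s)$.*

*Proof.* By convexity and (12),

$$1\lesssim2^{-s}D_y(u_i)\le\ell_i^Tu_i=2^{-s}\sum_{k\ge2}kc_k(y;u_i)\le d^2.$$

If $N_{y,s}(v)\le1$, convexity also gives

$$\pm\ell_i^Tv\le2^{-s}D_y(\pm v)+\ell_i^Tu_i\le d+d^2.$$

By (F2), the triangular matrix $(\ell_i^Tu_j)$ has an inverse of norm $\lesssim1$. It maps $z$ to $(\ell_i^TUz)_i$, so $\|z\|\lesssim N_{y,s}(Uz)$.

Conversely, $2^{-s}D_y\le d$ on the convex hull of the vectors $\pm u_i$. Then (12) gives $N_{y,s}(Uz)\lesssim\|z\|$. ∎

**Lemma 8.** *The parameters $K_1$, $K_2$, and $M$ can be chosen so that the following hold.*

*(i) If $\gamma(y)\le2^s$, then $(y,s)$ is certified.*

*(ii) If $(y,s)$ is certified, then $\gamma(y)\le K_22^s$, $\|U(y,s)^{-1}(y^*-y)\|\le K_2$, and $N_{y,s'}\asymp N_{s'}$ for all $s'\ge s$.*

*(iii) Step 5 turns a certified pair into a certified pair.*

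*Proof.* We first show that

$$D_y(y'-y)\lesssim2^s\quad\Longrightarrow\quad N_{y',s}\lesssim N_{y,s}\ \text{ and }\ D_{y'}(y-y')\lesssim2^s.\tag{13}$$

Let $U$ be a frame at $(y,s)$, and write $y'=y+Uz'$. By (12), $\|z'\|\lesssim1$. Hence all Taylor coefficients of $2^{-s}D_y(Uz)$ at $z'$ are $\lesssim1$ in modulus. This polynomial differs from $2^{-s}p(y+Uz)$ by an affine function, and (13) follows.

Suppose that $\gamma(y)=D_{y^*}(y-y^*)\lesssim2^s$. Apply (13) to the pair $(y^*,y)$ and then to $(y,y^*)$. This gives $N_{y,s}\asymp N_s$ and $N_{y,s}(y^*-y)\lesssim1$. The linear Taylor coefficients in the first application give $|\nabla p(y)^Tv|\lesssim2^sN_s(v)$ for all $v$. Thus $\|U(y,s)^T\nabla p(y)\|\lesssim2^s$. Taking the case $\gamma(y)\le2^s$ fixes $K_1$ and proves (i).

Now let $(y,s)$ be certified, and put $U=U(y,s)$. Then

$$2^{-s}\bigl(p(y+Uz)-p(y)\bigr)\ge-K_1\|z\|+2^{-s}D_y(Uz).$$

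If $N_{y,s}(Uz)\le1$, then $\|z\|\lesssim1$. Otherwise the last term is $\gtrsim\|z\|^2$. In both cases the right side is at least $-C$ with $C\lesssim1$, so $\gamma(y)\lesssim2^s$. The preceding paragraph, applied at each level $s'\ge s$, proves (ii) and fixes $K_2$.

For a convex function on a ball, $M$ steps of the ellipsoid method (bisection if $n=1$) leave an error of at most $e^{-M/(2n(n+1))}$ times the oscillation of the function on the ball [10]. In Step 5 the ball contains the minimizer, and the oscillation is $\lesssim2^s$. A suitable $M=(nd)^{O(1)}$ therefore gives a gap of at most $2^{s-1}$, and (iii) follows from (i). ∎

We next measure the size of the level sets by

$$\Phi(s)=\inf\Bigl\{\sum_{i=1}^n\log N_s(e_i):|\det(e_1,\dots,e_n)|=1\Bigr\}.$$

Let $U$ be a frame at level $s$. Hadamard's inequality gives

$$2^{\Phi(s)}\asymp|\det U|^{-1}.\tag{14}$$

Moreover, multiples of the columns of $U$ with determinant $\pm1$ attain the infimum up to an additive term $(nd)^{O(1)}$.

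**Lemma 9.** *For every $T_0\ge1$ there is a set $\mathcal B$ of at most $nT_0/2+1$ critical levels with the following property. If $[s-T,s+T]\cap\mathcal B=\emptyset$, then*

$$\tfrac12\bigl(\Phi(s-T)+\Phi(s+T)\bigr)-\Phi(s)\le T/T_0+C_0,\tag{15}$$

*where $C_0=(nd)^{O(1)}$ does not depend on $T_0$.*

*Proof.* By (6), $s\mapsto\log N_s(u)$ is convex, with slopes in $[-1/2,0]$. Given two levels $s_1,s_2$, the factorization (9) provides one basis that nearly attains the infimum at both. Using this basis at the intermediate levels gives

$$\Phi(\theta s_1+(1-\theta)s_2)\le\theta\Phi(s_1)+(1-\theta)\Phi(s_2)+C_0,\qquad0\le\theta\le1.$$

In one variable, the convex envelope $\bar\Phi$ is the infimum over such two-point combinations. Hence $\Phi-C_0\le\bar\Phi\le\Phi$. The function $\Phi$ is nonincreasing and $(n/2)$-Lipschitz. Since $\bar\Phi$ is convex and stays within a bounded distance of $\Phi$, its right derivative $\bar\Phi'$ takes values in $[-n/2,0]$.

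Let $\mathcal B$ consist of the finite values among

$$\sup\{s:\bar\Phi'(s)<-j/T_0\},\qquad j=0,1,\dots,\lfloor nT_0/2\rfloor.$$

On a closed interval that misses $\mathcal B$, the function $\bar\Phi'$ varies by at most $1/T_0$. This gives (15). ∎

In the next three lemmas we assume that

$$T\ge T_0,\qquad[s-T,s+T]\cap\mathcal B=\emptyset.\tag{16}$$

Put $\Lambda=2^{T/T_0}\ge2$ and $\delta=2^{-T/d^2}$. We write $A\preceq B$ if $A\le\Lambda^{(nd)^c}B$, where $c$ is an absolute constant that *does not depend on $T_0$*. We write $A\approx B$ if $A\preceq B\preceq A$. A quantity is *negligible* if its modulus is $\preceq\delta$. Fact (F2) also holds for $\preceq$.

Only finitely many constants $c$ occur below. We take $T_0=(nd)^{c_0}$, where $c_0$ exceeds each of them by at least 4. Since $\delta=\Lambda^{-T_0/d^2}$, every factor hidden in $\preceq$ is then at most $\delta^{-1/4}$.

**Lemma 10.** *Under (16), there are an invertible matrix $E$ and integers $2\le m_1\le\dots\le m_n\le d$ such that*

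$$N_s(Ez)\approx\|z\|,\qquad N_{s+T}(Ez)\approx\max_i2^{-T/m_i}|z_i|.\tag{17}$$

*The coefficients of $q(z)=2^{-s}\gamma(y^*+Ez)=\sum_\alpha q_\alpha z^\alpha$ satisfy*

$$|q_\alpha|\preceq2^{-T|\omega(\alpha)-1|},\qquad\text{where }\ \omega(\alpha)=\sum_i\alpha_i/m_i.\tag{18}$$

*Proof.* By (9), choose $V$ and $\Sigma$ so that $V$ is a frame at level $s-T$ and $V\Sigma$ is a frame at level $s+T$. Put $E=V\Sigma^{1/2}$, with columns $e_i$, and write $\Sigma^{1/2}=\operatorname{diag}(2^{\lambda_i})$. Then

$$N_{s\pm T}(Ez)\asymp\max_i2^{\mp\lambda_i}|z_i|.$$

Convexity of $\log N_s(e_i)$ in $s$ gives $N_s(e_i)\lesssim1$. Thus $\|U^{-1}E\|\lesssim1$ for a frame $U$ at level $s$. By (14) and (15), $|\det(U^{-1}E)|\succeq1$. Now (F2) gives the first relation in (17).

The matrices $E\Sigma^{\pm1/2}$ are frames at the levels $s\pm T$. Hence both polynomials $2^{\mp T}q(\Sigma^{\pm1/2}z)$ have coefficients of modulus $\lesssim1$, which means that

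$$|q_\alpha|\lesssim2^{-|\alpha^T\lambda-T|}.\tag{19}$$

Since $N_s(e_i)\succeq1$, some pure power $z_i^{m_i}$ with $2\le m_i\le d$ has a coefficient of modulus $\succeq1$. By (19), $2^{\lambda_i}\approx2^{T/m_i}$. This gives (18) and the second relation in (17). Finally, reorder the columns so that the $m_i$ are nondecreasing. ∎

We call $\omega(\alpha)$ the *weight* of $z^\alpha$. Let $Z_m$ be the coordinate subspace belonging to the indices with $m_i=m$. The next lemma shows that the equations linearized in (10) are almost affine, and that they almost hold at the minimizer.

**Lemma 11.** *Assume (16), and let $u\in Z_m$ be a unit vector. Let $\psi_u(z)$ be the coefficient of $r^{m-1}$ in $q(z+ru)$. There is $h\in Z_m$ with $\|h\|\preceq1$ and $h^Tu\succeq1$ such that all coefficients of $\psi_u(z)-h^Tz$ are negligible.*

*Proof.* Write $q(ru)=\sum_k\kappa_kr^k$. The coefficient $\kappa_k$ comes from monomials of weight $k/m$, so it is negligible for $k\ne m$. Since $N_s(Eu)\succeq1$, we have $|\kappa_m|\succeq1$. The inequalities $q(\pm u)\ge0$ then force $m$ to be even and $\kappa_m$ to be positive.

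The constant term of $\psi_u$ is $\kappa_{m-1}$, which is negligible. The coefficient of $z_j$ comes from monomials of weight $1-1/m+1/m_j$. It is negligible if $m_j\ne m$, because then $|1/m_j-1/m|\ge1/d^2$. Let $h$ be the orthogonal projection of $\nabla\psi_u(0)$ onto $Z_m$. Then $\|h\|\preceq1$ and $h^Tu=m\kappa_m\succeq1$.

It remains to treat the terms of degree at least two. For $\|z\|\le1$ and $\|v\|=1$, convexity gives

$$\sum_kH_kr^k:=v^T\nabla^2q(z+ru)v\ge0\qquad\text{for all real }r.\tag{20}$$

Every $|H_k|$ is $\preceq1$. A monomial that contributes to $H_k$ has $k$ factors from $Z_m$ and at least two further factors, so its weight is at least $k/m+2/d$. Put $\bar r=2^{T/d}$. By (18), $|H_k|\preceq\bar r^{\,m-k-2}$ for $k\ge m$. Therefore

$$|H_k|\,\bar r^{\,k}\preceq\bar r^{\,m-2}\qquad\text{for all }k\ne m-1.$$

Since $m-1$ is odd, inserting $r=\pm\bar r$ in (20) gives $|H_{m-1}|\preceq1/\bar r\le\delta$. But $H_{m-1}=v^T\nabla^2\psi_u(z)v$. So the Hessian of $\psi_u$ is negligible on the unit ball, and (F1) completes the proof. ∎

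**Lemma 12.** *If $(y,s)$ is certified and (16) holds, then $\gamma(y^+)\le2^{s-T/d^2}$. In particular, the trial point is accepted.*

*Proof.* We first check the exponents chosen by the algorithm. By Lemma 8(ii), $U$ and $U^+$ are frames at the levels $s$ and $s+T$. By (17),

$$U^{-1}U^+=A_1\operatorname{diag}(2^{T/m_i})A_2,\qquad\|A_1^{\pm1}\|,\ \|A_2^{\pm1}\|\preceq1,$$

where the $m_i$ are those of Lemma 10. Comparing singular values with (9) gives $\sigma_i\approx2^{T/m_i}$. The numbers $2^{T/m}$ for different $m$ differ by factors of at least $1/\delta$. Hence the algorithm selects exactly these $m_i$.

We now work with $q$ in the coordinates of Lemma 10. The current point becomes $z=E^{-1}(y-y^*)$, with $\|z\|\preceq1$. Neither (7) nor (10) is affected by this change, or by rescaling a pivot vector.

Let $v_i^0$ be the columns of $E^{-1}V$ before the sweep. This matrix and its inverse have norm $\preceq1$. Since $V\Sigma$ is a frame at level $s+T$, (17) gives

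$$|(v_i^0)_j|\preceq2^{T/m_j-T/m_i}\le\delta\qquad\text{whenever }m_j>m_i.\tag{21}$$

Let $v_i$ be the $i$th vector when it becomes the pivot, and put $u_i=v_i/\|v_i\|$. Let $\psi_i$ be the coefficient of $r^{m_i-1}$ in $q(\,\cdot+ru_i)$. Put

$$\ell_i=\nabla\psi_i(z),\qquad\tau_i=\delta+\operatorname{dist}(u_i,Z_{m_i}).$$

The coefficients of $\psi_i$ are polynomials in $u_i$ whose own coefficients are $\preceq1$ in modulus. Apply Lemma 11 to a unit vector of $Z_{m_i}$ nearest to $u_i$. We obtain a number $\Gamma_0\preceq1$, independent of $i$, such that $\tau_i\le1/\Gamma_0$ implies

$$\begin{gathered}\|\ell_i\|\le\Gamma_0,\qquad\ell_i^Tu_i\ge1/\Gamma_0,\\ \operatorname{dist}(\ell_i,Z_{m_i})\le\Gamma_0\tau_i,\qquad|\psi_i(z)-\ell_i^Tz|\le\Gamma_0\tau_i.\end{gathered}\tag{22}$$

We claim that there is $\Gamma$ with $\max\{1,\Gamma_0\}\le\Gamma\preceq1$, independent of $i$, such that

$$\tau:=\max\{\delta,\tau_1,\dots,\tau_{i-1}\}\le1/\Gamma\quad\Longrightarrow\quad\tau_i\le\Gamma\tau.\tag{23}$$

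By (22), each earlier projection (7) has norm at most $1+\Gamma_0^2$, and $(1+\Gamma_0^2)^n\preceq1$. Hence

$$v_i=v_i^0-\sum_{j<i}\theta_ju_j,\qquad|\theta_j|\preceq1.$$

Also $\|v_i\|\approx1$, because $v_i-v_i^0$ lies in the span of $v_1^0,\dots,v_{i-1}^0$. By (21) and the ordering of the exponents, the coordinates of $v_i$ with exponent larger than $m_i$ are $\preceq\tau$ in modulus.

For the coordinates with smaller exponent, let $k<i$ be the number of indices $j$ with $m_j<m_i$, and suppose that $k\ge1$. Let $L$ have rows $\ell_1^T,\dots,\ell_k^T$, and let $W$ have columns $u_1,\dots,u_k$. The matrix $LW$ is triangular, so (22) and (F2) give $\|(LW)^{-1}\|\preceq1$.

Split off the first $k$ coordinates, so that $L=(L_1,L_2)$ and $LW=L_1W_1+L_2W_2$. By (22), $\|L_2\|\preceq\tau$. If $\Gamma\preceq1$ is large enough, then $\|(L_1W_1)^{-1}\|\le2\|(LW)^{-1}\|$. Hence $L_1^{-1}=W_1(L_1W_1)^{-1}$ has norm $\preceq1$. Since $Lv_i=0$, the first $k$ coordinates of $v_i$ are $\preceq\tau$ in modulus. None of these bounds depends on $i$ or $\Gamma$, so (23) follows.

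Since $\Gamma^{n+1}\preceq1$, the choice of $T_0$ gives $\Gamma^{n+1}\delta\le1$. By induction, $\tau_i\le\Gamma^i\delta$. Thus every $\tau_i$ is negligible, and (22) holds for every $i$.

Finally, form $L$ and $W$ with all $n$ indices. Then $\|L^{-1}\|=\|W(LW)^{-1}\|\preceq1$. For $z^+=E^{-1}(y^+-y^*)$, the system (10) reads

$$\ell_i^Tz^+=\ell_i^Tz-\psi_i(z),\qquad i=1,\dots,n.$$

So $\|z^+\|\preceq\delta$ by (22). The polynomial $q$ has no constant or linear term, and therefore $q(z^+)\preceq\delta^2$. This gives $q(z^+)\le\delta$. Acceptance follows from Lemma 8(i). ∎

**Theorem 13.** *Suppose that Assumption 5 holds. Let $\varepsilon>0$ and $G=f(x_0)-\min f$. Algorithm 1 returns $x\in L(x_0)$ with $f(x)-\min f\le\varepsilon$. It uses at most*

$$(nd)^{O(1)}\log\log(4+G/\varepsilon)$$

*evaluations and operations, where the exponent is an absolute constant.*

*Proof.* By Lemma 8, the current pair is always certified. At termination, $\gamma(y)\le K_22^{s_*}=\varepsilon$. Step 1 ensures that $p(y)\le p(0)$, so the returned point lies in $L(x_0)$.

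Let $S=2^j$ be the initial value of $s-s_*$. By Lemma 8(i), $S\le2\log(2+K_2G/\varepsilon)$, and Step 0 makes $1+\log S$ tests. An accepted step with $T\ge d^2S$ ends the run. Hence trial points are computed for at most $J=2+\log(d^2S)$ different values of $T$.

Fix one such value $T>T_0$. By Lemma 12, a rejection with this value occurs only when $s$ is within distance $T$ of $\mathcal B$. Between two such rejections there is an accepted step with the value $T/2$, and this step lowers $s$ by $T/(2d^2)$. So there are at most $(4d^2+1)|\mathcal B|$ rejections with the value $T$.

A rejection with $T=T_0$ occurs within distance $T_0$ of $\mathcal B$, and Step 5 then lowers $s$ by 1. So there are at most $(2T_0+1)|\mathcal B|$ of these.

Every acceptance doubles $T$. The number of acceptances therefore exceeds the number of halvings by at most $J$. In total there are $O\bigl(nT_0(d^2J+T_0)\bigr)$ iterations, each of cost $(nd)^{O(1)}$. Since $J=O(\log(nd)+\log\log(4+G/\varepsilon))$, the theorem follows. ∎

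When $f$ is a convex polynomial, a gradient can be computed from $nd+1$ function values. In that case Theorem 13 holds with function values alone.

## 4. Finite Termination

In this section and the next, a method is any deterministic rule, with unlimited computation between measurements.

Let $\mathcal V$ be a finite-dimensional linear space of real analytic functions on an open convex subset of $\mathbb R^n$, and suppose that $\mathcal V$ contains the affine functions. Let $\mathcal O\subset\mathcal V$ be a nonempty open set of convex functions, each having a minimizer $z(f)$ with positive definite Hessian.

A *measurement* applies a linear map to $f\in\mathcal V$. The map may depend on all earlier answers. Values and derivatives of any order at adaptively chosen points are examples.

**Theorem 14.** *Suppose that a method returns $z(f)$ for every $f\in\mathcal O$ after a bounded number of measurements. Then, for some $f\in\mathcal O$, the common kernel of the maps applied to $f$ contains only constant functions.*

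*Proof.* By the implicit function theorem, $z$ is smooth on $\mathcal O$, and

$$dz(f)[\xi]=-H_f^{-1}\nabla\xi(z(f)),\qquad H_f=\nabla^2f(z(f)).\tag{24}$$

Define a positive semidefinite bilinear form on $\mathcal V$ by

$$b_f(\chi,\xi)=\nabla\chi(z(f))^TH_f^{-1}\nabla\xi(z(f)).$$

*Choice of the answers.* Start with $\mathcal A_0=\mathcal V_0=\mathcal V$ and $\mathcal O_0=\mathcal O$. Suppose that $\mathcal A_{k-1}$ is the affine space of functions consistent with the first $k-1$ answers, $\mathcal V_{k-1}$ is its direction, and $\mathcal O_{k-1}\subset\mathcal O$ is a nonempty relatively open subset of it.

If the method does not stop, its next map is determined. Let $\mathcal V_k$ be the kernel of that map in $\mathcal V_{k-1}$, and put

$$Y_k(f)=\{\nabla\chi(z(f)):\chi\in\mathcal V_k\}\subset\mathbb R^n.$$

The set $\mathcal O'_{k-1}\subset\mathcal O_{k-1}$ on which $\dim Y_k(f)$ is largest is nonempty and relatively open. Choose $f_k\in\mathcal O'_{k-1}$ and answer according to $f_k$. Put $\mathcal A_k=f_k+\mathcal V_k$ and $\mathcal O_k=\mathcal A_k\cap\mathcal O'_{k-1}$.

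Suppose that the method stops after $t$ measurements. Its output is correct, so $z$ is constant on $\mathcal O_t$. Fix $\bar f\in\mathcal O_t$ and $\varphi\in\mathcal V_t$, and put $F(f)=\varphi(z(f))$. By (24),

$$dF(f)[\xi]=-b_f(\varphi,\xi).\tag{25}$$

*Backward induction.* We show for $k=t,t-1,\dots,0$ that $F$ is constant near $\bar f$ in $\mathcal A_k$. This is clear for $k=t$. Assume it for some $k\ge1$.

Choose $\chi_1,\dots,\chi_r\in\mathcal V_k$ whose gradients at $z(\bar f)$ form a basis of $Y_k(\bar f)$. Since $\bar f\in\mathcal O'_{k-1}$, their gradients at $z(h)$ form a basis of $Y_k(h)$ for every $h\in\mathcal A_{k-1}$ near $\bar f$. The form $b_h$ is positive definite on the span of the $\chi_i$. Let $P_h$ be the $b_h$-orthogonal projection of $\mathcal V$ onto this span. It depends smoothly on $h$. Because $\nabla\varphi(z(h))\in Y_k(h)$, we have

$$b_h(\varphi,\xi-P_h\xi)=0\qquad\text{for all }\xi\in\mathcal V.\tag{26}$$

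Take $f\in\mathcal A_{k-1}$ close to $\bar f$, put $\xi=\bar f-f$, and solve

$$h'(\theta)=\xi-P_{h(\theta)}\xi,\qquad h(0)=f.$$

For small $\xi$, the solution exists on $[0,1]$, lies in $\mathcal A_{k-1}$, and stays within distance $O(\|\xi\|)$ of $\bar f$. By (25) and (26), $F$ is constant along it. Since $P_h\xi\in\mathcal V_k$, its endpoint lies in $\bar f+\mathcal V_k=\mathcal A_k$. Thus $F(f)=F(h(1))=F(\bar f)$, which completes the induction.

So $\varphi\circ z$ is constant near $\bar f$ in $\mathcal V$. Since $\mathcal V$ contains the linear functions, (24) shows that $z$ is a submersion. Hence $\varphi$ is constant on an open set, and by analyticity it is constant. ∎

For even $d$, define

$$\nu(n,d)=\begin{cases}n+1,&d=2,\\ 6,\ 10,\ 15,&d=4\text{ and }n=2,3,4,\text{ respectively},\\ \left\lceil\binom{n+d}{d}\big/(n+1)\right\rceil,&\text{otherwise.}\end{cases}\tag{27}$$

We also need an open set of convex polynomials. Let $|p|_1$ be the sum of the moduli of the coefficients of $p$, and put

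$$p_0(x)=\frac{\|x\|^2}{2}+\frac{\|x\|^d}{d},\qquad\beta=\frac1{8d^2},\qquad\mathcal P=\{p:\deg p\le d,\ |p-p_0|_1<\beta\}.$$

The eigenvalues of $\nabla^2p_0(x)$ are at least $1+\|x\|^{d-2}$. For $\deg\varphi\le d$ we have $\|\nabla^2\varphi(x)\|\le d^2|\varphi|_1\max\{1,\|x\|^{d-2}\}$. Hence every $p\in\mathcal P$ is $\frac12$-strongly convex. Its minimizer has norm at most $1/4$, its gap at $0$ is at most 1, and its Hessian has norm at most $d+1$ on the unit ball.

**Theorem 15.** *Let $d$ be even. The least worst-case number of evaluations with which a deterministic method finds the exact minimizer of every strongly convex polynomial of degree at most $d$ is $\nu(n,d)$. For the conic functions satisfying Assumption 5, the least number lies between $\nu(n,d)$ and $\nu(n,d)+2d+1$.*

*Proof.* The Alexander–Hirschowitz theorem [21] concerns the map that sends a polynomial of degree at most $d$ to its values and gradients at $t$ general points. Its rank is $\min\{t(n+1),\binom{n+d}{d}\}$, except in the following cases, where it is smaller:

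- $d=2$ and $2\le t\le n$;
- $(n,d,t)=(2,4,5)$, $(3,4,9)$, $(4,3,7)$, or $(4,4,14)$.

No choice of points gives a larger rank than a general choice, and general points can be chosen in any open subset of $\mathbb R^n$. Thus $\nu(n,d)$ is the least $t$ for which the map can be injective. Interpolation at $\nu(n,d)$ general points, preceded by Lemma 6 in the conic case, proves the upper bounds.

For the lower bounds, apply Theorem 14 with $\mathcal O=\mathcal P$. On some run, only constants vanish together with their gradients at all evaluation points. There is then at least one such point, so these constants are zero. Hence the map is injective and $t\ge\nu(n,d)$. The members of $\mathcal P$ satisfy Assumption 5 with $a=0$, so the bound also holds for conic functions. ∎

*Remark 16.* For fixed even $d$, the cost of finite termination is $\Theta(n^{d-1})$. Thus Davidon's is the only one of these classes that admits termination in $O(n)$ evaluations.

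Exact line searches do not change this. Such a search on a polynomial is determined by $d+1$ function values. By Theorem 14, a method with one evaluation and one exact line search per iteration needs at least $(\binom{n+d}{d}-1)/(n+d+2)$ iterations. The homogeneous model of [7] escapes Theorem 14 because functions that are homogeneous about an unknown center do not form a linear space.

## 5. A Lower Bound for Approximate Minimization

**Theorem 17.** *Let $d=2e+2$ with an integer $e\ge1$, and let $t<\binom{n+e}{e}$. For every deterministic method that makes at most $t$ evaluations, there is $p\in\mathcal P$ on which its output $\hat x$ satisfies*

$$p(\hat x)-\min p\ge\tfrac14\rho_0^{\,2d^t},\qquad\rho_0=2^{-(nd)^c},\tag{28}$$

*where $c$ is an absolute constant. Consequently, for $0\le\theta<1$, no deterministic method achieves the accuracy in Theorem 13 with $(nd)^{O(1)}(\log\log(4+G/\varepsilon))^\theta$ evaluations for all $n$, $d$, and $\varepsilon$.*

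*Proof.* We may assume that exactly $t$ evaluations are made. Put $\rho_k=\rho_0^{d^k}$. We choose the answers so that, after $k$ evaluations, there is a closed ball $B_k$ of radius $\rho_k$ with the following property. Every $y\in B_k$ is the minimizer of some $p\in\mathcal P$ that is consistent with the answers and satisfies $|p-p_0|_1\le(1-2^{-k-1})\beta$.

For $k=0$, center the ball at $0$ and use the polynomials $p_0(x)-\nabla p_0(y)^Tx$.

Suppose that $B_{k-1}$ has been constructed and that the next evaluation point is $x_k$. Since $k<\binom{n+e}{e}$, there is a polynomial $\psi$ of degree at most $e$, with $|\psi|_1=1$, that vanishes at $x_1,\dots,x_k$. By (F1), after translation and scaling, some $z\in B_{k-1}$ has $|\psi(z)|\gtrsim\rho_{k-1}^e$. Let $p_k$ be the polynomial that the induction hypothesis assigns to $z$. Answer according to $p_k$, and center $B_k$ at $z$.

Let $y\in B_k$. If $c$ is large enough, then $|\psi(y)|\ge|\psi(z)|/2$. Also $\|\nabla p_k(y)\|\le(d+1)\rho_k$. The polynomial

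$$p(x)=p_k(x)-\frac{\psi(x)^2}{\psi(y)^2}\,\nabla p_k(y)^T(x-y)$$

has degree at most $d$, agrees with all $k$ answers, and satisfies $\nabla p(y)=0$. Moreover,

$$|p-p_k|_1\lesssim\rho_k\,\rho_{k-1}^{-2e}=\rho_{k-1}^2\le\rho_02^{-k}.$$

The hidden factor depends on neither $k$ nor $c$. Hence $|p-p_k|_1\le\beta2^{-k-1}$ for large $c$, and the induction is complete.

Some $y\in B_t$ has $\|\hat x-y\|\ge\rho_t$. Strong convexity now gives (28).

For the last assertion, take $e=n$ and $t=2^n-1$, and let $\varepsilon$ be half of the bound in (28). Since $G\le1$ for the starting point $0$, we have $\log\log(4+G/\varepsilon)=O(2^n\log(nd))$. For large $n$, the proposed number of evaluations is smaller than $t$. This contradicts (28). ∎

## 6. Conclusions

Finite termination in $O(n)$ evaluations does not extend from Davidon's conic functions to higher degrees. On an open set of convex functions with nondegenerate minimizers, in a linear model space as in Section 4, no deterministic choice of directions or steps finds the exact minimizer more cheaply than interpolation.

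Independence of the conditioning does extend. Under Assumption 5, a conic function of any degree can be minimized at a cost that is polynomial in the dimension and the degree, and doubly logarithmic in the relative accuracy. This holds from every starting point that satisfies the assumption, and also at singular minimizers.

These results concern exact real arithmetic. We have not optimized the exponent in Theorem 13, and we make no claim about bit complexity or performance in floating point.
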